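\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vp}{\varphi}
\newcommand{\smax}{s_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{On Training Random Features by Leverage Score Ascent: Global Convergence at Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leverage score sampling reduces the number of random features to roughly the degrees of freedom of the kernel, but it is usually implemented by scoring a much larger pool. Gradient training needs no pool, but it is non-convex, and its general guarantees require very wide networks or exponential time. We show that gradient training can do the work of the pool. If every neuron follows the noisy gradient of a function of its own empirical leverage score, the network converges globally in polynomial time, at every width, for every bounded smooth activation and every dataset. No labels are used. With only two more neurons than the degrees of freedom (rounded up), the limiting network matches the objective value of kernel ridge regression, in expectation, for every labeling. No label-free method can do so with fewer features than the degrees of freedom. We also prove an $O(1/\sqrt N)$ excess risk bound for Lipschitz losses at a width proportional to the degrees of freedom. At that width the training time is optimal for these dynamics up to logarithmic factors. The equilibrium guarantee fails at every other noise temperature.
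\end{abstract}

\section{Introduction}
A kernel method can be viewed as a network with one infinitely wide hidden layer. Random features \cite{RR07,RR08} make this layer finite by drawing its weights at random and fitting only the output weights. The cost of storing and evaluating the predictor is then set by the width, so one wants the smallest width that retains the accuracy of the kernel.

At regularization level $\lambda$, plain Monte Carlo sampling may need about $1/\lambda$ features. Bach \cite{Bach17} showed that sampling from leverage scores lowers this number to the \emph{degrees of freedom} $\deg_\lambda$, up to a logarithmic factor, and the saving can be exponential. The leverage score distribution is not directly available. The usual remedy, proposed in \cite{SGT18} and analyzed by Shahrampour and Kolouri \cite{SK19} and by Li et al.\ \cite{LTOS21}, is to draw a pool of features, compute their \emph{empirical} leverage scores on unlabeled data, and keep a few. In the worst case the pool must again have about $1/\lambda$ members. The narrow network is obtained by first building the wide one.

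Shahrampour and Kolouri contrast sampling with optimization of the hidden weights, which appears more powerful but is exposed to bad local minima. The theory of neural network training reflects this concern. For general data and activations, lazy training analyses need a width polynomial in the sample size \cite{DZPS19}, and mean-field analyses give convergence times exponential in the inverse regularization \cite{NWS22,Chi22,CNZ24}. This leaves a basic question. Can gradient training, in polynomial time and \emph{without ever exceeding the optimal width}, find features as good as those of ideal leverage score sampling?

In this paper we prove that it can. We keep the empirical leverage scores of \cite{SK19}, but let each neuron climb its own score. This is noisy gradient ascent on a log-determinant, the classical InfoMax objective \cite{Lin88}. Our results are as follows.
\begin{itemize}
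\item The non-convex dynamics converges globally at every width. Its log-Sobolev constant is \emph{linear} in the inverse regularization, with no further dependence on the width, the dimension or the data (Theorem~\ref{T1}).
\item At equilibrium, $\lceil\deg_\lambda\rceil+2$ neurons match the kernel ridge objective for every labeling. On every instance, any label-free method needs $\deg_\lambda$ features to do so (Theorem~\ref{T2}).
\item Polynomially many gradient steps on $N$ unlabeled points, followed by a convex fit on $N$ labeled points, give excess risk $O(1/\sqrt N)$ at any width $M\ge4\deg_{1/N}+2$ (Theorem~\ref{T3}).
\item Whenever the largest leverage score is small, so that a small pool would suffice, training is correspondingly fast, however small $\lambda$ is (Theorem~\ref{T4}).
\end{itemize}
The proofs use entropy factorization for negatively dependent measures \cite{CGM21} and determinantal identities from volume sampling \cite{Der19,DLM20}. The last result rests on a comparison between gradient training and repeated selection from a pool.

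\section{Problem Formulation}
\paragraph{Preliminaries} We write $[N]=\{1,\dots,N\}$, and $\norm{\cdot}$ for the Euclidean or spectral norm. The eigenvalues of a positive semi-definite $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $e_k(A)$ is their $k$-th elementary symmetric polynomial. The coefficient of $z^n$ in a power series is denoted by $[z^n]$. For $F\ge0$ we put $\Ent_\mu F=\E_\mu[F\log F]-\E_\mu F\log\E_\mu F$, and $\KL$ is the relative entropy. A function of several features is \emph{symmetric} if it does not depend on their order.

\subsection{Supervised Learning}
We observe i.i.d.\ pairs $(x_i,y_i)$, $i\in[N]$, whose inputs have an unknown law $p$. For a loss $L$, the risk and the empirical risk are
\[
R(f)=\E L(f(x),y),\qquad \widehat R(f)=\frac1N\sum_{i=1}^NL(f(x_i),y_i).
\]
We also have $N_0$ unlabeled inputs $\tilde x_1,\dots,\tilde x_{N_0}$. In Theorem~\ref{T3} they are i.i.d.\ from $p$ and independent of the labeled sample. In the other theorems they are arbitrary.

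\subsection{Kernels and Random Features}
A feature map $\phi$ and a probability measure $\tau$ on a weight space $\Omega$ define the kernel
\[
k(x,x')=\int_\Omega\phi(x,\omega)\phi(x',\omega)\,d\tau(\omega).
\]
Let $\mathcal F_k$ be its reproducing kernel Hilbert space and $\Sigma$ its integral operator on $L^2(p)$. A network of width $M$ with hidden weights $W=(\omega_1,\dots,\omega_M)$ computes $f_{\theta,W}=\sum_{m=1}^M\theta_m\phi(\cdot,\omega_m)$. We write $W_{-m}$ for $W$ with its $m$-th entry removed.

\subsection{Leverage Scores and Degrees of Freedom}
The unlabeled inputs turn each feature into a vector and the kernel into a matrix:
\[
\vp_\omega=\frac1{\sqrt{N_0}}\big[\phi(\tilde x_i,\omega)\big]_{i\in[N_0]},\qquad K=\int\vp_\omega\vp_\omega^\top\,d\tau(\omega).
\]
For $\lambda>0$, the leverage score and the degrees of freedom are \cite{Bach17}
\[
s_\lambda(\omega)=\vp_\omega^\top(K+\lambda I)^{-1}\vp_\omega,\qquad \deg_\lambda(K)=\Tr\big[K(K+\lambda I)^{-1}\big]=\int s_\lambda\,d\tau .
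\]
We define $\deg_\lambda(\Sigma)$ by the same trace formula. Ideal leverage score sampling draws features from the law proportional to $s_\lambda\,d\tau$.

\subsection{Training Based on Empirical Leverage Scores}
Let $\Phi_W\in\R^{M\times N_0}$ have rows $\vp_{\omega_m}^\top$. Fix a ridge parameter $\kappa>0$ and put
\[
Q=\Phi_W\Phi_W^\top(\Phi_W\Phi_W^\top+\kappa I)^{-1},\qquad w(W)=\det\Big(I+\frac1\kappa\Phi_W\Phi_W^\top\Big),\qquad \Gamma=1+\frac1\kappa .
\]
The entries $Q_{mm}$ are the empirical leverage scores of \cite{SK19}, computed here for the $M$ current neurons only. When $\norm{\vp_\omega}\le1$, Cramer's rule and the matrix determinant lemma give
\begin{equation}\label{ratio}
\frac{w(W)}{w(W_{-m})}=\frac1{1-Q_{mm}}=1+\vp_{\omega_m}^\top\Big(\kappa I+\sum_{j\ne m}\vp_{\omega_j}\vp_{\omega_j}^\top\Big)^{-1}\vp_{\omega_m}\in[1,\Gamma].
\end{equation}
Hence $\nabla_{\omega_m}\log w=-\nabla_{\omega_m}\log(1-Q_{mm})$. Ascending $\log w$ moves each neuron in the direction that raises its own score. Algorithm~\ref{A1} does this for a standard Gaussian $\tau$ on $\R^d$, which contributes ordinary weight decay.

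\begin{algorithm}[h]
\caption{Leverage Score Ascent}\label{A1}
\textbf{Input:} unlabeled inputs, width $M$, ridge $\kappa$, step size $\eta$, number of steps $n$.
\begin{algorithmic}[1]
\STATE Draw $\omega_1,\dots,\omega_M$ independently from $\mathcal N(0,I_d)$.
\STATE Repeat $n$ times: $W\leftarrow(1-\eta)W+\eta\nabla\log w(W)+\sqrt{2\eta}\,\zeta$, with a fresh $\zeta\sim\mathcal N(0,I_{Md})$.
\end{algorithmic}
\textbf{Output:} the hidden weights $W$.
\end{algorithm}

For a general $d\tau\propto e^{-V}$, the corresponding diffusion is
\begin{equation}\label{sde}
d\omega_m=\big(\nabla_{\omega_m}\log w(W)-\nabla V(\omega_m)\big)dt+\sqrt2\,dB_m,\qquad W(0)\sim\tau^M,
\end{equation}
where the $B_m$ are independent Brownian motions. We denote its law at time $t$ by $\pi_t$. Its equilibrium is
\[
d\mu=\frac wZ\,d\tau^M,\qquad Z=\int w\,d\tau^M .
\]
Algorithm~\ref{A2} is a variant for activations that have no useful gradient. It is reversible for the same $\mu$, because $w(W)(1-Q_{mm})=w(W_{-m})$.

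\begin{algorithm}[h]
\caption{Leverage Score Replacement}\label{A2}
\textbf{Input:} unlabeled inputs, width $M$, ridge $\kappa$, number of steps $n$.
\begin{algorithmic}[1]
\STATE Draw $\omega_1,\dots,\omega_M$ independently from $\tau$.
\STATE Repeat $n$ times: pick $m\in[M]$ uniformly and, with probability $1-Q_{mm}$, redraw $\omega_m$ from $\tau$.
\end{algorithmic}
\textbf{Output:} the hidden weights $W$.
\end{algorithm}

\begin{remark}[Cost]
Neither algorithm evaluates $k$, forms $K$, or holds more than $M$ features. With low-rank updates of the inverse, a step of Algorithm~\ref{A2} takes at most $N_0$ evaluations of $\phi$ and $O(MN_0+M^2)$ operations.
\end{remark}

\section{Theoretical Guarantees}
We use the following assumptions.
\begin{assumption}\label{H1}
The feature map is measurable and $|\phi|\le1$.
\end{assumption}
\begin{assumption}\label{H2}
$\Omega$ is $\R^d$ or its unit sphere, $V$ has a bounded Hessian, and $\tau$ satisfies the log-Sobolev inequality $\Ent_\tau F^2\le2C_\tau\E_\tau\norm{\nabla F}^2$. The map $\phi$ is twice continuously differentiable in $\omega$, with $\norm{\nabla_\omega\phi}\le b$ and $\norm{\nabla^2_\omega\phi}\le b^2$ for some $b\ge1$.
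\end{assumption}
One may take $C_\tau=1$ for the standard Gaussian and for the uniform law on the sphere \cite{BGL14}. Sigmoidal and cosine features on bounded inputs satisfy both assumptions. For instance, $\phi(x,\omega)=\cos(\omega^\top x+\pi/4)$ with Gaussian $\tau$ gives one half of the Gaussian kernel.
\begin{assumption}\label{H3}
The loss is convex and $G$-Lipschitz in its first argument.
\end{assumption}

\begin{theorem}[Global convergence]\label{T1}
Let Assumption~\ref{H1} hold, and let the inputs, $M\ge1$ and $\kappa>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{H2}, every bounded Lipschitz symmetric $F$ satisfies
\begin{equation}\label{lsi}
\Ent_\mu F^2\le2C_\tau\Gamma\;\E_\mu\norm{\nabla F}^2 .
\end{equation}
Consequently $\KL(\pi_t\|\mu)\le e^{-2t/(C_\tau\Gamma)}M\log\Gamma$.
\item[(ii)] The law $\pi$ of the output of Algorithm~\ref{A2} satisfies $\KL(\pi\|\mu)\le e^{-n/(M\Gamma)}M\log\Gamma$.
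\end{enumerate}
\end{theorem}

To describe the features at equilibrium, give the unlabeled inputs arbitrary labels $\tilde y_i$ and put $\mathbf y=N_0^{-1/2}[\tilde y_i]_i$. The optimal ridge objectives of the network and of the kernel are
\begin{align*}
J_W(\mathbf y)&=\min_\theta\ \norm{\mathbf y-\Phi_W^\top\theta}^2+\kappa\norm\theta^2=\kappa\,\mathbf y^\top(\Phi_W^\top\Phi_W+\kappa I)^{-1}\mathbf y,\\
J^\star_\lambda(\mathbf y)&=\min_{f\in\mathcal F_k}\ \frac1{N_0}\sum_i(\tilde y_i-f(\tilde x_i))^2+\lambda\norm f_{\mathcal F_k}^2=\lambda\,\mathbf y^\top(K+\lambda I)^{-1}\mathbf y .
\end{align*}
\begin{definition}[Effective ridge]
For $n\ge1$, let $\lambda_n$ be the unique positive solution of $\deg_{\lambda_n}(K)+\kappa/\lambda_n=n$.
\end{definition}

\begin{theorem}[Optimal width]\label{T2}
Let $\phi$ be bounded and $M\ge2$.
\begin{enumerate}
\item[(i)] For every $\mathbf y$,
\[
J^\star_{\lambda_{M+1}}(\mathbf y)\le\E_\mu J_W(\mathbf y)\le J^\star_{\lambda_{M-1}}(\mathbf y).
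\]
In particular, $\E_\mu J_W(\mathbf y)\le J^\star_\lambda(\mathbf y)$ for all $\mathbf y$ whenever $M\ge\deg_\lambda(K)+1+\kappa/\lambda$.
\item[(ii)] Let $\mathcal V\subseteq\R^{N_0}$ be any random subspace of dimension at most $M$, chosen without reference to $\mathbf y$. If $\E\operatorname{dist}^2(\mathbf y,\mathcal V)\le J^\star_\lambda(\mathbf y)$ for all $\mathbf y$, then $M\ge\deg_\lambda(K)$.
\item[(iii)] For some $\bar\lambda\in[\lambda_M,\lambda_{M-1}]$, the law of one neuron under $\mu$ has density at least $(s_{\bar\lambda}(\omega)+\kappa/\bar\lambda)/M$ with respect to $\tau$. This lower bound has total mass at least $1-1/M$.
\end{enumerate}
\end{theorem}

{\bf Interpretation:} Let $\lambda\le1$. Two choices of $\kappa$ are of interest.

With $\kappa=\lambda$, the width $\lceil\deg_\lambda(K)\rceil+2$ suffices. By (ii), no label-free method can save more than two neurons on any instance, even if it may use arbitrary functions as features. Since $J_W(\mathbf y)\le\norm{\mathbf y}^2\le(1+1/\lambda)J^\star_\lambda(\mathbf y)$, Theorem~\ref{T1} and Pinsker's inequality give $\E_{\pi_t}J_W\le(1+\varepsilon)J^\star_\lambda$ after time $t=O(C_\tau\lambda^{-1}\log\frac M{\lambda\varepsilon})$.

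With $\kappa=\lambda M/2$, any width $M\ge2\deg_\lambda(K)+2$ suffices, and $M\Gamma=M+2/\lambda$. Up to a logarithm, \emph{width times training time takes the place of the pool size}.

In both cases, (iii) says that a trained neuron follows a mixture of the ideal leverage score distribution and $\tau$, up to total variation $1/M$.

\medskip
The next theorem covers the whole procedure, with discrete steps and finite data.

\begin{theorem}[Generalization]\label{T3}
Let Assumptions~\ref{H1} and~\ref{H3} hold. Let $\lambda=1/N$, $N_0\ge N$, $M\ge4\deg_\lambda(\Sigma)+2$, $\kappa=\lambda M/2$ and $T=\Gamma\log(5N)$. Obtain $W$ in either of the following ways:
\begin{enumerate}
\item[(a)] by Algorithm~\ref{A1} with $n\ge243\,b^4dMN\Gamma^2T^2$ and $\eta=T/n$, under Assumption~\ref{H2} with $\tau=\mathcal N(0,I_d)$;
\item[(b)] by Algorithm~\ref{A2} with $n\ge2(M+2N)\log(5N)$.
\end{enumerate}
For $\rho>0$, let $\hat\theta$ minimize $\widehat R(f_{\theta,W})+\alpha\norm\theta^2$, where $\alpha=GM/(4\rho\sqrt N)$. Then
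\[
\E R(f_{\hat\theta,W})-\inf_{\norm f_{\mathcal F_k}\le\rho}R(f)\le\frac{20\,G\rho}{\sqrt N},
\]
where the expectation is over both samples and the algorithm.
\end{theorem}

\begin{example}
If $\sigma_i(\Sigma)=O(e^{-ci})$, width $O(\log N)$ suffices. If $\sigma_i(\Sigma)=O(i^{-a})$ with $a>1$, width $O(N^{1/a})$ suffices. The network has this width throughout training.
\end{example}

The rate in Theorem~\ref{T1} corresponds to the worst-case pool size $1/\lambda$. On a given instance, the pool size suggested by \cite{Bach17} is the largest leverage score, which can be far smaller. Training adapts to this quantity.

\begin{theorem}[Instance-dependent rate]\label{T4}
Let Assumptions~\ref{H1} and~\ref{H2} hold. Let $\lambda>0$, $M\ge4\deg_\lambda(K)$, $\kappa=\lambda M/2$ and $\smax=\sup_\omega s_\lambda(\omega)$. Every bounded Lipschitz symmetric $F$ satisfies
\[
\Var_\mu F\le C_P\,\E_\mu\norm{\nabla F}^2,\qquad C_P=1600\,C_\tau\Big(1+\frac{\smax}M\Big)^2\log(3N_0).
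\]
Consequently $\chi^2(\pi_t\|\mu)\le\Gamma^Me^{-2t/C_P}$.
\end{theorem}

\begin{example}
Let $\phi(x,\omega)=\tanh(\omega^\top x)$ with $\norm x\le1$, and let $\tau$ be uniform on the sphere in a fixed dimension $d$. For each $v$, the function $g(\omega)=v^\top\vp_\omega$ is uniformly within $\sqrt\lambda\norm v$ of a polynomial of degree $O(\log(1/\lambda))$. Such polynomials $P$ form a rotation-invariant space of dimension $r=O(\log^{d-1}(1/\lambda))$, so $\sup P^2\le r\,\E_\tau P^2$. Hence $\sup g^2\le5r\,v^\top(K+\lambda I)v$, that is, $\smax\le5r$. At width $\lceil4\deg_\lambda(K)\rceil+2$, the diffusion therefore converges in time polylogarithmic in $N_0/\lambda$, for every dataset.
\end{example}

All proofs are in the Appendix.

\begin{remark}[All labelings at once]
Suppose $M\ge\deg_\lambda(K)+1+\kappa/\lambda$, and put $A=\frac\lambda\kappa(K+\lambda I)^{-1/2}(\Phi_W^\top\Phi_W+\kappa I)(K+\lambda I)^{-1/2}$. Theorem~\ref{T2} gives $\E_\mu A^{-1}\preceq I$. The matrix $(I+A^{-1})^{-1}$ lies below both $A$ and $I$, and its mean is at least $I/2$ by operator convexity of the inverse. Let $\Phi$ stack $r\ge16\log(N_0/\delta)$ independent networks drawn from $\mu$. The matrix Chernoff bound \cite{Tro15} gives $\frac\lambda{r\kappa}\Phi^\top\Phi+\lambda I\succeq\frac14(K+\lambda I)$ with probability at least $1-\delta$.
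\end{remark}

\begin{remark}[Data augmentation]
Self-supervised objectives often subtract from the log-determinant $\gamma$ times the mean squared distance between the representations of two views of an input. This penalty is a sum of one-neuron terms in $[0,4\gamma]$, so it can be absorbed into $\tau$. Inequality \eqref{lsi} then holds with $e^{4\gamma}C_\tau$ in place of $C_\tau$, still at every width.
\end{remark}

\section{Related Literature}
{\bf Data-dependent random features:} Guarantees for ideal leverage score sampling appear in \cite{Bach17,RR17,AKM17,SGT18}, and pool-based implementations are analyzed in \cite{SK19,LTOS21}. For particular kernels there are explicit samplers and sketches \cite{EMM20,AKK20,WZ22}. For Fourier features there are also quantum and quantum-inspired samplers \cite{YSSK20,IMY26}. These methods sample or sketch features and do not analyze gradient training.

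{\bf Training of shallow networks:} The mean-field Langevin analyses \cite{NWS22,Chi22} bound a log-Sobolev constant by the exponential of the oscillation of a one-neuron potential. For our objective that oscillation can be of order $1/\kappa$. The finite-width inequality of \cite{CNZ24} also has exponential dependence on the problem parameters. Theorem~\ref{T1} gives $1+1/\kappa$ by exploiting the special form of the objective. Log-determinant objectives go back to Linsker \cite{Lin88} and are used in current representation learning \cite{YCY20,OHA22}. We know of no earlier polynomial-time global convergence result for gradient training of such an objective with general nonlinear features at finite width.

{\bf Volume sampling:} The equilibrium $\mu$ is not a new distribution. It is a fixed-size version of the regularized determinantal processes of \cite{Der19,DLM20}, and is related to proportional volume sampling \cite{NST19}. Expectation formulas close to Theorem~\ref{T2}(i) appear there and in \cite{DKM20,BBC20}, and determinantal pruning of neurons was proposed in \cite{MS16}. The equation for $\lambda_n$ is the effective ridge equation found for Gaussian features in \cite{JSS20}. Our main contribution is that gradient training reaches this equilibrium.

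{\bf Markov chains for determinantal measures:} Sharp mixing bounds for exchange walks on finite sets are proved in \cite{ALOV19,CGM21}, and Lemma~\ref{Lfac} adapts the argument of \cite{CGM21}. The Gibbs sampler of \cite{RO19} works on continuous domains, given a procedure for sampling its conditional laws. The auxiliary pool chain in the proof of Theorem~\ref{T4} follows the domain sparsification idea of \cite{ALV22}.

\section{Evaluation on Hard Instances}
We test the two main design choices on explicit instances.

{\bf Training time:} The product of width and time cannot be reduced much below $1/\lambda$ in the worst case. Taking $t=0$ gives the same limitation for a pool.

\begin{proposition}\label{P1}
There is a constant $c>0$ with the following property. For arbitrarily small $\lambda$, there is an instance satisfying Assumptions~\ref{H1} and~\ref{H2}, with $\tau=\mathcal N(0,1)$, $b=O(\sqrt{\log(1/\lambda)})$ and $\deg_\lambda(K)<1$, and a vector $\mathbf y$ with $J^\star_\lambda(\mathbf y)=1/10$, such that for every $\kappa$,
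\[
M(1+t)\le\frac c{\lambda\log^{3/2}(1/\lambda)}\quad\Longrightarrow\quad\E_{\pi_t}J_W(\mathbf y)\ge\frac12 .
\]
\end{proposition}

{\bf Sensitivity to the temperature:} Multiplying $\log w$ by $\beta$ changes the equilibrium to $\mu_\beta\propto w^\beta\tau^M$. A large $\beta$ favors the highest scores, in the spirit of the top-$M$ rule of \cite{SK19}. Only $\beta=1$ works on all instances.

\begin{proposition}\label{P2}
Let $\beta>0$ with $\beta\ne1$, let $M\ge1$, and let $\varepsilon\in(0,1)$. There are an instance satisfying Assumption~\ref{H1}, a level $\lambda$ with $\deg_\lambda(K)\le2$, and a unit vector $\mathbf y$ with $J^\star_\lambda(\mathbf y)\le\varepsilon$, such that $\E_{\mu_\beta}J_W(\mathbf y)\ge1-\varepsilon$ for every $\kappa>0$.
\end{proposition}

{\bf Concluding remarks:} Non-convexity does not force a network to be wider than its kernel requires, and labels are not needed to reach that width. The step count in Theorem~\ref{T3}(a) is a large polynomial, and we do not claim that Algorithm~\ref{A1} is faster than scoring a pool. Algorithm~\ref{A2} is the economical version. It remains open whether the square in Theorem~\ref{T4} can be removed, and whether a similar result holds when several hidden layers are trained together.

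\section{Appendix}
\subsection{Averages of determinants}
\begin{lemma}\label{Ldet}
Let $A\succ0$. Let $\nu$ be a finite measure on $\Omega$ with mass $|\nu|$, and put $K_\nu=\int\vp_\omega\vp_\omega^\top d\nu$. Then
\begin{equation}\label{cb}
\int\det\Big(A+\sum_{j=1}^n\vp_{\omega_j}\vp_{\omega_j}^\top\Big)d\nu^n=n!\,[z^n]\;e^{|\nu|z}\det(A+zK_\nu).
\end{equation}
The $n$-th root of this quantity is a concave function of $\nu$.
\end{lemma}
\begin{proof}
Replacing $\vp_\omega$ by $A^{-1/2}\vp_\omega$ reduces to $A=I$. The integrand is then the sum of all principal minors of the $n\times n$ Gram matrix. By the Cauchy--Binet and Andr\'eief identities, a minor of order $k$ integrates to $|\nu|^{n-k}k!\,e_k(K_\nu)$. The integral is therefore $n!\sum_ke_k(K_\nu)|\nu|^{n-k}/(n-k)!$, which is \eqref{cb}.

This sum also equals $n!\lim_{r\to\infty}e_n\big(K_\nu\oplus\frac{|\nu|}rI_r\big)$. The matrix in the limit is linear in $\nu$, and $e_n^{1/n}$ is concave on positive semi-definite matrices \cite{ML57}.
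\end{proof}

\begin{lemma}\label{Lneg}
Let $n\ge2$, and let $(\omega_1,\dots,\omega_n)$ have law proportional to $\det(A+\sum_j\vp_{\omega_j}\vp_{\omega_j}^\top)\,\tau^n$. For every bounded $g$, we have $\E[g(\omega_1)g(\omega_2)]\le(\E g(\omega_1))^2$.
\end{lemma}
\begin{proof}
Let $P(\epsilon)=\E\prod_j(1+\epsilon g(\omega_j))$. Lemma~\ref{Ldet} with $\nu=(1+\epsilon g)\tau$ shows that $P^{1/n}$ is concave near $0$. Since $P(0)=1$, this gives $P''(0)\le(1-\frac1n)P'(0)^2$. Now substitute $P'(0)=n\E g(\omega_1)$ and $P''(0)=n(n-1)\E[g(\omega_1)g(\omega_2)]$.
\end{proof}

\subsection{Entropy factorization and proof of Theorem \ref{T1}}
\begin{lemma}\label{Lfac}
Let $\pi$ have a symmetric density with respect to $\mu$ that is bounded above and away from zero. Let $H_j$ be the relative entropy between the laws of $(\omega_1,\dots,\omega_j)$ under $\pi$ and under $\mu$, with $H_0=0$. Then $H_M\le M(H_M-H_{M-1})$.
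\end{lemma}
\begin{proof}
Fix $j\le M-2$ and condition on $\omega_1,\dots,\omega_j$. Let $\pi^{(1)},\mu^{(1)}$ be the conditional laws of the next neuron, and $\pi^{(2)},\mu^{(2)}$ those of the next two. Put $g=d\pi^{(1)}/d\mu^{(1)}$.

Under $\mu$, the remaining neurons have the law in Lemma~\ref{Lneg} with $A=\kappa I+\sum_{i\le j}\vp_{\omega_i}\vp_{\omega_i}^\top$. Thus $\E_{\mu^{(2)}}[g\otimes g]\le1$. Both marginals of $\pi^{(2)}$ equal $\pi^{(1)}$, so the variational formula for relative entropy gives
\[
\KL(\pi^{(2)}\|\mu^{(2)})\ge\E_{\pi^{(2)}}\log(g\otimes g)-\log\E_{\mu^{(2)}}[g\otimes g]\ge2\KL(\pi^{(1)}\|\mu^{(1)}).
\]
Averaging under $\pi$ and using the chain rule yields $H_{j+2}-H_j\ge2(H_{j+1}-H_j)$. The increments of $H_j$ are therefore nondecreasing, and the last one is at least their average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{ratio} we have $1\le w\le\Gamma^M$. The initial density $d\tau^M/d\mu=Z/w$ is thus symmetric, bounded away from zero, and at most $\Gamma^M$. In particular $\KL(\tau^M\|\mu)\le M\log\Gamma$. Both dynamics are reversible and commute with permutations, so they preserve these properties of the density.

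(i) By \eqref{ratio}, the conditional law of $\omega_M$ given $W_{-M}$ is proportional to $h\,d\tau$ with $1\le h\le\Gamma$. By the Holley--Stroock principle \cite{BGL14}, it satisfies a log-Sobolev inequality with constant $C_\tau\Gamma$. Apply Lemma~\ref{Lfac} to $\pi\propto F^2\mu$, replacing $F$ by $\sqrt{F^2+\epsilon}$ and letting $\epsilon\to0$ if necessary. This gives
\[
\Ent_\mu F^2\le M\,\E_\mu\big[\Ent_{\mu(\cdot|W_{-M})}F^2\big]\le2C_\tau\Gamma M\,\E_\mu\norm{\nabla_{\omega_M}F}^2=2C_\tau\Gamma\,\E_\mu\norm{\nabla F}^2 .
\]
With $F_t^2=d\pi_t/d\mu$, the entropy dissipation identity \cite{BGL14} reads $\frac d{dt}\KL(\pi_t\|\mu)=-4\E_\mu\norm{\nabla F_t}^2$. Since $F_t$ is symmetric, \eqref{lsi} and Gr\"onwall's lemma prove the decay.

(ii) Given $W_{-m}$, the update of neuron $m$ preserves $\mu(\cdot|W_{-m})$ and redraws with probability at least $1/\Gamma$. Its kernel is thus $\Gamma^{-1}\tau+(1-\Gamma^{-1})P'$ for some Markov kernel $P'$. By joint convexity and data processing, it contracts the conditional relative entropy by the factor $1-\Gamma^{-1}$. Starting from a symmetric law, the relative entropy after this update is at most
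\[
H_{M-1}+(1-\Gamma^{-1})(H_M-H_{M-1})\le\Big(1-\frac1{M\Gamma}\Big)H_M,
\]
by Lemma~\ref{Lfac}. Convexity gives the same bound after averaging over $m$. Iterating completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
Let $(\sigma_i,u_i)$ be the eigenpairs of $K$, and put $a_i=\sigma_i/\kappa$. Define
\[
C_n=[z^n]\,e^z\prod_l(1+a_lz),\qquad c_{i,n}=[z^n]\,e^z\prod_{l\ne i}(1+a_lz),\qquad t_n=\frac{C_{n-1}}{C_n},\qquad t_{i,n}=\frac{c_{i,n-1}}{c_{i,n}},
\]
where coefficients of negative index are zero. Note that $C_n=c_{i,n}+a_ic_{i,n-1}$.

Let $\mu_n$ and $Z_n$ be the equilibrium and its normalizer at width $n$. Apply \eqref{cb} to the vectors $\vp_\omega/\sqrt\kappa$, with $\nu=\tau$ and $A=I+\epsilon vv^\top$. At $\epsilon=0$ we obtain $Z_n=n!\,C_n$. Differentiating at $\epsilon=0$, for every $v$, we obtain
\begin{equation}\label{res}
\E_{\mu_n}\Big(I+\frac1\kappa\Phi_W^\top\Phi_W\Big)^{-1}=\sum_i\frac{c_{i,n}}{C_n}u_iu_i^\top=\sum_i\frac{u_iu_i^\top}{1+a_it_{i,n}} .
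\end{equation}

The sequence $(c_{i,n})_n$ is a convolution of log-concave sequences, so $t_{i,n}$ is nondecreasing in $n$. The ratio
\[
t_n=\frac{c_{i,n-1}+a_ic_{i,n-2}}{c_{i,n}+a_ic_{i,n-1}}
\]
lies between $t_{i,n-1}$ and $t_{i,n}$. Hence
\begin{equation}\label{inter}
t_n\le t_{i,n}\le t_{n+1}.
\end{equation}
Differentiating the series that defines $C_n$ gives $nC_n=C_{n-1}+\sum_ia_ic_{i,n-1}$, that is,
\[
n=t_n+\sum_i\frac{a_it_{i,n}}{1+a_it_{i,n}} .
\]
The function $\psi(t)=t+\sum_i\frac{a_it}{1+a_it}$ is increasing and satisfies $\psi(\kappa/\lambda_n)=n$. By \eqref{inter} and the last display, $\psi(t_n)\le n\le\psi(t_{n+1})$. Therefore
\begin{equation}\label{tn}
\kappa/\lambda_{n-1}\le t_n\le\kappa/\lambda_n\qquad(n\ge2).
\end{equation}

(i) By \eqref{inter} and \eqref{tn}, $\sigma_i/\lambda_{M-1}\le a_it_{i,M}\le\sigma_i/\lambda_{M+1}$. Substituting in \eqref{res} proves both inequalities. The condition $M\ge\deg_\lambda(K)+1+\kappa/\lambda$ means $\lambda_{M-1}\le\lambda$, and $J^\star_\lambda$ is nondecreasing in $\lambda$.

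(ii) Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The hypothesis says $\E\Pi\succeq K(K+\lambda I)^{-1}$. Take traces.

(iii) Put $\bar\lambda=\kappa/t_M$, which lies in $[\lambda_M,\lambda_{M-1}]$ by \eqref{tn}. By the equalities in \eqref{ratio} and by \eqref{res}, the density of one neuron is
\[
\frac{Z_{M-1}}{Z_M}\Big(1+\sum_i\frac{(u_i^\top\vp_\omega)^2}{\kappa+\sigma_it_{i,M-1}}\Big)\ge\frac{t_M+s_{\bar\lambda}(\omega)}M .
\]
Here we used $Z_{M-1}/Z_M=t_M/M$ and $t_{i,M-1}\le t_M$. The right side integrates to $\psi(t_M)/M\ge1-1/M$. \hfill$\square$

\subsection{The error of discretization}
\begin{lemma}\label{Ldis}
Let Assumptions~\ref{H1} and~\ref{H2} hold with $\tau=\mathcal N(0,I_d)$. Let $\eta\le1/(12b^2\Gamma)$ and $T=n\eta$. The output law $\pi$ of Algorithm~\ref{A1} satisfies $\KL(\pi\|\pi_T)\le27\,b^4\Gamma^2Md\,T\eta$.
\end{lemma}
\begin{proof}
Let $U=\log w$ and $A=\kappa I+\Phi\Phi^\top$, where $\Phi=\Phi_W$. Then $\norm{A^{-1}\Phi}\le1/(2\sqrt\kappa)$ and $\norm{A^{-1/2}\Phi}\le1$. Differentiate along a unit direction $(v_1,\dots,v_M)$. The $m$-th rows of $\dot\Phi$ and $\ddot\Phi$ have norms at most $b\norm{v_m}$ and $b^2\norm{v_m}^2$, and
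\[
\dot U=2\Tr[A^{-1}\Phi\dot\Phi^\top],\qquad
\ddot U=2\Tr[A^{-1}\Phi\ddot\Phi^\top]+2\Tr[A^{-1}\dot\Phi\dot\Phi^\top]-\norm{A^{-1/2}\dot AA^{-1/2}}_F^2 .
\]
Thus $\norm{\nabla U}^2\le Mb^2/\kappa$. The three terms of $\ddot U$ have size at most $b^2/\sqrt\kappa$, $2b^2/\kappa$ and $4b^2/\kappa$, and the last two have opposite signs. So $|\ddot U|\le5b^2\Gamma$, and the drift $D(W)=\nabla U(W)-W$ is $6b^2\Gamma$-Lipschitz.

Unrolling the recursion writes each iterate as a centered Gaussian vector with coordinate variances at most $2$, plus a vector of norm at most $\sup\norm{\nabla U}$. Hence $\E\norm D^2\le4Md+8Mb^2\Gamma$ at every iterate.

Interpolate the algorithm in continuous time by freezing the drift at the last grid time $\underline t$. Then
\[
\E\norm{W_t-W_{\underline t}}^2\le\eta^2(4Md+8Mb^2\Gamma)+2\eta Md\le3\eta Md .
\]
By Girsanov's theorem and data processing, as in \cite{Dal17},
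\[
\KL(\pi\|\pi_T)\le\frac14\int_0^T\E\norm{D(W_t)-D(W_{\underline t})}^2dt\le27\,b^4\Gamma^2Md\,T\eta .\qedhere
\]
\end{proof}

\subsection{The error of using finitely many unlabeled inputs}
\begin{lemma}\label{Lpop}
Take the parameters of Theorem~\ref{T3} and fix $f$ with $\norm f_{\mathcal F_k}\le\rho$. Put
\[
\mathcal J(W)=\min_\theta\ \norm{f-f_{\theta,W}}_{L^2(p)}^2+\kappa\norm\theta^2 .
\]
Then $\E\,\E_\mu\mathcal J\le10\lambda\rho^2$, where the outer expectation is over the unlabeled inputs.
\end{lemma}
\begin{proof}
We first bound the random effective ridge. Let $r$ be the number of eigenvalues of $\Sigma$ above $\lambda$, and let $S=\sum_{i>r}\sigma_i(\Sigma)$. Since $\min(1,u)\le2u/(1+u)$,
\[
r+S/\lambda\le2\deg_\lambda(\Sigma)\le M/2-1 .
\]
The nonzero eigenvalues of $K$ are those of $\frac1{N_0}\sum_i\phi(\tilde x_i,\cdot)\otimes\phi(\tilde x_i,\cdot)$ on $L^2(\tau)$. The mean of this operator has the same nonzero eigenvalues as $\Sigma$. Projecting away the top $r$ eigenvectors of the mean shows that $\E\sum_{i>r}\sigma_i(K)\le S$. By definition, $M-1\le r+(\kappa+\sum_{i>r}\sigma_i(K))/\lambda_{M-1}$. Hence
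\begin{equation}\label{Elam}
\E\lambda_{M-1}\le\frac{\kappa+S}{M-1-r}\le\lambda .
\end{equation}
Label the inputs by $f$, and let $\theta$ attain $J_W(\mathbf y)$. Since $J^\star_{\lambda'}(\mathbf y)\le\lambda'\rho^2$ for every $\lambda'$, Theorem~\ref{T2} and \eqref{Elam} give $\E[\kappa\norm\theta^2]\le\lambda\rho^2$.

Now add an independent input $x^+\sim p$, also labeled by $f$, and keep the normalization $N_0^{-1/2}$. Mark the resulting objects with a plus sign. The argument for \eqref{Elam} gives $\E\lambda_{M-1}^+\le\frac{N_0+1}{N_0}\lambda$. Let $\Delta$ and $\Delta^+$ be the residuals at $x^+$ of the fits $\theta$ and $\theta^+$. The $N_0+1$ inputs are exchangeable, so Theorem~\ref{T2} gives
\[
\E\,\E_{\mu^+}(\Delta^+)^2\le\frac{N_0}{N_0+1}\,\E\,\E_{\mu^+}J_W^+(\mathbf y^+)\le\lambda\rho^2 .
\]
Put $z=N_0^{-1/2}[\phi(x^+,\omega_m)]_m$ and $\xi=z^\top(\kappa I+\Phi_W\Phi_W^\top)^{-1}z$. Then $0\le\xi\le M/(N_0\kappa)\le2$. The rank-one update formulas give $w^+=(1+\xi)w$ and $\Delta=(1+\xi)\Delta^+$. The first identity implies $Z^+\le3Z$, so $d\mu/d\mu^+\le3/(1+\xi)$. Consequently
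\[
\E\,\E_\mu\norm{f-f_{\theta,W}}^2_{L^2(p)}=\E\,\E_\mu\Delta^2\le9\,\E\,\E_{\mu^+}(\Delta^+)^2\le9\lambda\rho^2 .
\]
Adding the bound on $\E[\kappa\norm\theta^2]$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
Fix $f$ with $\norm f_{\mathcal F_k}\le\rho$, and let $\theta_W$ attain $\mathcal J(W)$. The loss is convex and $G\sqrt M$-Lipschitz in $\theta$, and $W$ is independent of the labeled sample. The stability bound for regularized risk minimization \cite[Corollary~13.8]{SB14}, applied conditionally on $W$, gives
\[
\E R(f_{\hat\theta,W})-R(f)\le\underbrace{\frac{2G^2M}{\alpha N}}_{E_1}+\underbrace{G\,\E\norm{f-f_{\theta_W,W}}_{L^2(p)}}_{E_2}+\underbrace{\alpha\,\E\norm{\theta_W}^2}_{E_3}.
\]

\subsubsection*{Bounding $E_1$}
Our choice of $\alpha$ gives $E_1=8G\rho/\sqrt N$.

\subsubsection*{Bounding $E_2$ and $E_3$}
Let $\pi$ be the output law given the unlabeled inputs. The Hellinger distance $\mathsf h(\pi,\mu)=\norm{\sqrt{d\pi}-\sqrt{d\mu}}_{L^2}$ is a metric and satisfies $\mathsf h^2\le\KL$. Note that $M\log\Gamma\le M/\kappa=2N$ and $M\Gamma=M+2N$.

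In case (a), Theorem~\ref{T1}(i) with $C_\tau=1$ gives $\KL(\pi_T\|\mu)\le2N/(5N)^2\le\lambda/9$, and Lemma~\ref{Ldis} gives $\KL(\pi\|\pi_T)\le\lambda/9$. In case (b), Theorem~\ref{T1}(ii) gives $\KL(\pi\|\mu)\le\lambda/9$. In both cases $\mathsf h(\pi,\mu)\le\frac23\sqrt\lambda$.

Taking $\theta=0$ shows that $\mathcal J\le\rho^2$. Minkowski's inequality and Lemma~\ref{Lpop} now yield
\[
\sqrt{\E\,\E_\pi\mathcal J}\le\sqrt{\E\,\E_\mu\mathcal J}+\tfrac23\rho\sqrt\lambda\le4\rho\sqrt\lambda .
\]
Therefore $E_2\le4G\rho/\sqrt N$ and $E_3\le16\alpha\lambda\rho^2/\kappa=8G\rho/\sqrt N$.

\subsubsection*{Finishing the proof}
Add the three bounds and take the infimum over $f$. \hfill$\square$

\subsection{Proof of Theorem \ref{T4}}
For $H\succ0$, a \emph{$k$-DPP with kernel $H$} is a random $k$-subset $S$ with probabilities proportional to $\det H_{SS}$. We use three known facts about it.
\begin{enumerate}
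\item[(F1)] If $(h_l,v_l)$ are the eigenpairs of $H$, then $\Pr(i\in S)=\sum_lv_{l,i}^2\,h_l\,e_{k-1}(h_{-l})/e_k(h)$ \cite{KT12}.
\item[(F2)] The laws of $S$ given $i\in S$ and given $i\notin S$ can be coupled so that the two sets differ by one exchange. This is the stochastic covering property of strongly Rayleigh measures \cite{BBL09,PP14}.
\item[(F3)] If $i$ is uniform in $S$, then $\Var g(S)\le k\,\E\Var(g(S)\,|\,S\setminus\{i\})$ for every $g$ \cite{ALOV19}.
\end{enumerate}
Draw $W\sim\mu$, add a pool of $n$ independent features from $\tau$, and shuffle to obtain a list $Y$. Given $Y$, the set $S$ of positions of $W$ is an $M$-DPP with kernel $H=I+\Phi_Y\Phi_Y^\top/\kappa$. For bounded symmetric $F$, put
\[
\mathcal E_n(F)=\E\Var(F(W)\,|\,Y).
\]
This is the Dirichlet form of the reversible chain $P_n$ that adds a pool and then reselects $M$ features according to this DPP. Let
\[
\Lambda=1+\smax/M,\qquad M_0=\lceil24M\Lambda\log(3N_0)\rceil .
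\]

\subsubsection*{A large pool mixes quickly}
Take $n=M_0$ and $t=M/M_0$. Every eigenvalue of $H$ is at least $1$, so $M e_M(h_{-l})\ge M_0\,e_{M-1}(h_{-l})$. By (F1) and the identity $e_M(h)=e_M(h_{-l})+h_le_{M-1}(h_{-l})$,
\[
\Pr(i\in S\,|\,Y)\le\big[tH(I+tH)^{-1}\big]_{ii}\le t+\vp_i^\top\Big(\Phi_Y^\top\Phi_Y+\frac{\lambda M_0}2I\Big)^{-1}\vp_i ,
\]
where $\vp_i$ is the vector of the $i$-th feature of $Y$. For the second inequality, write $I+tH=(1+t)(I+\Phi_Y\Phi_Y^\top/\kappa')$ with $\kappa'=\kappa(1+t)/t\ge\lambda M_0/2$.

For a pool feature, the matrix $(K+\lambda I)^{-1/2}(\vp_\omega\vp_\omega^\top+\lambda I)(K+\lambda I)^{-1/2}$ has mean $I$ and norm at most $1+\smax$. By the matrix Chernoff bound \cite{Tro15}, the average of these matrices over the pool is at least $I/2$, except with probability $N_0e^{-M_0/(8(1+\smax))}\le1/27$. On the good event the last display is at most $(M+4\smax)/M_0\le1/6$. So, from any starting $W$, each given neuron survives one step of $P_{M_0}$ with probability at most $1/4$.

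Let $\Lip F$ be the supremum of the change in $F$ caused by replacing one neuron. Given the pool, and given that neuron $M$ does not survive, the law of the selected features does not depend on $\omega_M$. By (F2), $P_{M_0}F(W)$ is therefore within $\frac14\Lip F$ of a function of $W_{-M}$ alone. Hence $\Lip(P_{M_0}F)\le\frac12\Lip F$, and
\[
\sup|P_{M_0}^jF-\E_\mu F|\le M2^{-j}\Lip F\qquad\text{for all }j.
\]
Since $P_{M_0}$ is self-adjoint, the spectral measure of $F-\E_\mu F$ is supported in $[-\frac12,\frac12]$. Thus
\begin{equation}\label{s1}
\Var_\mu F\le2\,\mathcal E_{M_0}(F).
\end{equation}

\subsubsection*{From a large pool to one extra feature}
By Jacobi's identity, given $Y$ the complement of $S$ is an $M_0$-DPP with kernel $H^{-1}$. Deleting a uniform element of the complement amounts to adding one pool feature to $W$. Applying (F3) to the complement and averaging over $Y$ gives
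\begin{equation}\label{s2}
\mathcal E_{M_0}(F)\le M_0\,\mathcal E_1(F).
\end{equation}

\subsubsection*{From one extra feature to the gradient}
Now let $Y$ have $M+1$ entries, and put $X=H^{-1}$. Jacobi's identity gives
\[
w(Y_{-i})=w(Y)X_{ii},\qquad w(Y_{-i,-j})=w(Y)(X_{ii}X_{jj}-X_{ij}^2).
\]
Let $F_i=F(Y_{-i})-c(Y)$, with $c(Y)$ chosen so that $\sum_iX_{ii}F_i=0$. Then
\[
\mathcal E_1(F)=\frac1{(M+1)Z}\int w(Y)\sum_iX_{ii}F_i^2\,d\tau^{M+1}.
\]
Define
\[
\mathcal D(F)=\frac MZ\int w(W_{-M})\Var_{\omega_M\sim\tau}F(W)\,d\tau^{M-1}.
\]
The log-Sobolev inequality for $\tau$ implies a Poincar\'e inequality with the same constant, and $w(W_{-M})\le w(W)$. Hence
\begin{equation}\label{s3}
\mathcal D(F)\le C_\tau\E_\mu\norm{\nabla F}^2 .
\end{equation}
Writing the variance with two independent copies, and averaging over their positions in $Y$, gives
\[
\mathcal D(F)=\frac1{(M+1)Z}\int w(Y)\sum_{i<j}(X_{ii}X_{jj}-X_{ij}^2)(F_i-F_j)^2\,d\tau^{M+1}.
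\]
The inner sum equals
\[
\Tr[X]\sum_iX_{ii}F_i^2-\sum_i(X^2)_{ii}F_i^2+\sum_{i,j}X_{ij}^2F_iF_j\ \ge\ (\Tr X-\norm X)\sum_iX_{ii}F_i^2 ,
\]
because $X^2\preceq\norm XX$ and the matrix $[X_{ij}^2]$ is positive semi-definite.

It remains to bound $\Tr X-\norm X$ from below. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above $\lambda$. Its rank $r$ is at most $2\deg_\lambda(K)\le M/2$, and $\norm{(I-\Pi)\vp_\omega}^2\le2\lambda\smax$ for every $\omega$. So the eigenvalues $g_1\ge\dots\ge g_{M+1}$ of $\Phi_Y\Phi_Y^\top$ satisfy $\sum_{i>r}g_i\le2\lambda\smax(M+1)\le8\kappa\smax$. By Jensen's inequality,
\[
\Tr X-\norm X\ge\sum_{i=r+1}^M\frac1{1+g_i/\kappa}\ge\frac{M/2}{1+16\smax/M}\ge\frac M{32\Lambda}.
\]
Therefore
\begin{equation}\label{s4}
\mathcal E_1(F)\le\frac{32\Lambda}M\,\mathcal D(F).
\end{equation}

\subsubsection*{Finishing the proof}
Combine \eqref{s1}--\eqref{s4} with $M_0\le25M\Lambda\log(3N_0)$ to obtain the Poincar\'e inequality. The density $d\pi_t/d\mu$ is symmetric, so its variance decays at least as fast as $e^{-2t/C_P}$. Its initial variance is at most $Z\le\Gamma^M$. \hfill$\square$

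\subsection{Proofs for the hard instances}
\begin{proof}[Proof of Proposition \ref{P1}]
Fix a smooth $g:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For large $a$, take a single input, $\mathbf y=1$, and $\vp_\omega=g(a(\omega-a))$. Then $b=O(a)$ and $c_1e^{-a^2/2}/a\le K\le e^{-a^2/2}$ for a constant $c_1>0$. Put $\lambda=K/9$, so that $\deg_\lambda(K)=9/10$, $J^\star_\lambda(\mathbf y)=1/10$ and $a^2\le2\log(1/\lambda)$.

Until some neuron reaches $a$, we have $J_W(\mathbf y)=1$, and the neurons are independent stationary Ornstein--Uhlenbeck processes. Such a process can be written as $e^{-u}B(e^{2u})$. By the maximal inequality for Brownian motion, it reaches $a$ during an interval of length $a^{-2}$ with probability at most $\exp(-\frac12a^2e^{-2/a^2})\le e^{1-a^2/2}$. A union bound shows that some neuron reaches $a$ by time $t$ with probability at most
\[
M(1+a^2t)\,e^{1-a^2/2}=O\big(M(1+t)\lambda\log^{3/2}(1/\lambda)\big).
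\]
This is at most $1/2$ when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Take $N_0=2M+1$, with standard basis $u_0,\dots,u_{2M}$, and let $\mathbf y=u_0$. Under $\tau$, the feature vector equals $\sqrt{a_0}\,u_0$ with probability $m_0$, equals $\sqrt{a_1}\,u_i$ with probability $m_1/(2M)$ for each $i\in[2M]$, and is zero otherwise. For a small $\delta>0$, set
\[
(a_0,a_1,m_0,m_1)=\begin{cases}(\delta/N_0,\ 1/N_0,\ \delta,\ \varepsilon\delta^2)&\text{if }\beta>1,\\(1/N_0,\ \delta/N_0,\ \delta^2,\ \varepsilon\delta)&\text{if }\beta<1.\end{cases}
\]
Assumption~\ref{H1} holds. With $\lambda=m_1a_1=\varepsilon m_0a_0$, we have $\deg_\lambda(K)\le2$ and $J^\star_\lambda(\mathbf y)\le\varepsilon$.

Condition on all neurons but one. By \eqref{ratio}, the direction $u_0$ has weight at most $m_0(1+a_0/\kappa)^\beta$ for the remaining neuron. At least half of the directions $u_1,\dots,u_{2M}$ are unused, so the total weight is at least $\max\{1,\frac12m_1(a_1/\kappa)^\beta\}$. The neuron therefore has direction $u_0$ with probability at most
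\[
2^\beta m_0+2^{\beta+1}\frac{m_0a_0^\beta}{m_1a_1^\beta}=2^\beta m_0+\frac{2^{\beta+1}}\varepsilon\,\delta^{|\beta-1|}.
\]
This bound does not depend on $\kappa$, and it is below $\varepsilon/M$ for small $\delta$. With probability at least $1-\varepsilon$, no neuron has direction $u_0$, and then $J_W(\mathbf y)=1$.
\end{proof}

\medskip\noindent{\small\emph{Notation in Section V:} the factor multiplying $\log w$ in the paragraph on temperature is $\beta$.}
\end{document}
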